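\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
 \LARGE \textbf{THE INVERSE OF THE STAR DISCREPANCY OF THE SCRAMBLED HALTON SEQUENCE IS LINEAR IN THE DIMENSION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. Aistleitner and L\"obbe constructed double infinite matrices all of whose $N\times d$ projections have small star discrepancy. They used a Halton sequence for very large $N$, and independent or lacunary entries elsewhere. We show that the Halton sequence alone, in its usual prime bases, is polynomially tractable once its digits are randomly permuted. If the first two digits of each coordinate are scrambled by independent uniform permutations, then with probability at least $1-\delta$
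\begin{equation*}
 D_N^*(x_1,\ldots,x_N)\leq C\left(\frac{d+\delta^{-1}}{N}\right)^{c}
\end{equation*}
for all $N$ and $d$ simultaneously. Here $C$ and $c>0$ are absolute constants; our $c$ is far below the Monte Carlo exponent $1/2$. Hence the number of points needed for discrepancy $\varepsilon$ is linear in $d$, which is optimal, and polynomial in $\varepsilon^{-1}$. We also obtain a polynomial bound for scrambled Faure sequences in the smallest prime base $b\geq d$. For the plain, the random-start and the linearly scrambled Halton sequence no polynomial bound holds.
\end{abstract}

\section{Introduction}
\subsection*{Discrepancy and uniform distribution}

For points $x_1,\ldots,x_N\in[0,1)^d$ and $t\in[0,1]^d$ let
\begin{equation*}
 \cD(t)=\frac1N\sum_{n=1}^N\mathbf{1}_{[0,t)}(x_n)-\prod_{i=1}^dt_i,
 \qquad D_N^*(x_1,\ldots,x_N)=\sup_{t}|\cD(t)|
\end{equation*}
be the local discrepancy and the star discrepancy. A sequence is uniformly distributed exactly if $D^*_N\to0$. By the Koksma--Hlawka inequality, $D_N^*$ bounds the error of the equal-weight quadrature rule for integrands of variation at most one (see \cite{N92}).

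\subsection*{Low-discrepancy sequences}

Let $p_1<p_2<\cdots$ be the primes. For $n=\sum_{l\geq1}a_lp^{l-1}$ with digits $0\leq a_l<p$ put $\varphi_p(n)=\sum_{l\geq1}a_lp^{-l}$. The first $d$ columns of the double infinite matrix $(\varphi_{p_i}(n))_{n,i\geq1}$ form the Halton sequence \cite{H60}, which satisfies
\begin{equation}
 \label{classical}
 D^*_N\leq C_d\frac{(\log N)^d}{N}\qquad(N\geq2).
\end{equation}

An \textit{elementary box} in the bases $b_1,\ldots,b_d$ is a box $\mathcal{A}=\prod_i[a_ib_i^{-l_i},(a_i+1)b_i^{-l_i})\subset[0,1)^d$ with integers $a_i,l_i\geq0$. We call $N$ points \textit{balanced} if the number of points in each elementary box $\mathcal{A}$ differs from $N\lambda(\mathcal{A})$ by at most one, where $\lambda$ is Lebesgue measure. Initial segments of the Halton sequence are balanced, by the Chinese Remainder Theorem. So are $(0,m,d)$-nets and initial segments of $(0,d)$-sequences, such as the Faure sequence \cite{F82} in a prime base $b\geq d$. The estimate (\ref{classical}) rests on this property, but it gives no information until $N$ is at least exponential in $d$.

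\subsection*{Inverse of the star discrepancy}

Let $n(d,\varepsilon)$ be the least number of points in $[0,1)^d$ with star discrepancy at most $\varepsilon$. Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW01} used independent random points to prove $n(d,\varepsilon)\leq Cd\varepsilon^{-2}$. Hinrichs \cite{H04} showed that the factor $d$ is necessary, and Dick \cite{D26} showed that the exponent $2$ cannot be lowered.

Double infinite matrices, which can be extended in both $N$ and $d$, were studied in \cite{D07,DGKP08,AW13}. Aistleitner \cite{A13} found one with $D_N^*\leq C\sqrt{d/N}$ for all $N$ and $d$. L\"obbe \cite{L14} replaced its independent entries by lacunary ones, so that $\mathcal{O}(dH+dN\log d)$ random digits give $N$ points with $H$ digits each. Both matrices are hybrids. In \cite{L14} the $d$th column switches to a randomized Halton sequence only after $2^{12\cdot2^d}$ rows. This raises the question whether a randomized Halton sequence could do the job by itself.

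Polynomial bounds are also known for Latin hypercube samples \cite{GH21}, for points with bounded independence \cite{S26}, and for unions of about $\sqrt N$ independently shifted lattices \cite{DP26a,DD26}. These designs were not shown to satisfy (\ref{classical}). For Korobov's explicit $p$-sets, Dick and Pillichshammer \cite{DP26b} proved the quasi-polynomial bound $\exp(\mathcal{O}((1+\log d)(1+\log\varepsilon^{-1})))$. For the Halton sequence, tractability is known for the weighted discrepancy with decaying weights \cite{HPT18}. We know of no published polynomial bound for the unweighted star discrepancy of the Halton or Faure sequence, scrambled or not.

\subsection*{Scrambled sequences}

Permuting digits is the standard remedy for the poor behaviour of Halton points in high dimension \cite{BW79,O17}. A \textit{scrambling} $\sigma$ in base $b$ replaces the $l$th digit $a_l$ of a number by $\pi_{a_1\ldots a_{l-1}}(a_l)$, where all the $\pi_{a_1\ldots a_{l-1}}$ are permutations of $\{0,\ldots,b-1\}$. We tacitly exclude scrambled expansions that end in $b-1,b-1,\ldots$; in the examples below they almost surely do not occur. Scramblings permute the elementary boxes, so they preserve balancedness and (\ref{classical}).

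We call independent random scramblings $\sigma_1,\sigma_2,\ldots$ in bases $b_1,b_2,\ldots$ \textit{admissible} if, for each $i$,
\begin{itemize}
 \item the permutation $\pi_i$ of the first digit is uniformly distributed;
 \item the family $\Pi_i=(\pi_{i,a})_{0\leq a<b_i}$ of permutations of the second digit is independent of $\pi_i$, and each of its members is uniformly distributed.
\end{itemize}
The later digits may be permuted in any way. Owen's nested scrambling \cite{O95} is admissible. So is the scrambling with one independent permutation for each digit position \cite{M98,O17}, and so is its version that leaves all digits after the second unchanged. Owen and Pan \cite{OP23} bounded the variance of scrambled Halton rules for a fixed integrand. The star discrepancy requires a bound for all boxes at once.

\subsection*{Main result}

\begin{theorem}
 \label{main}
 There are absolute constants $C,c>0$ with the following property. Let $(\sigma_i)_{i\geq1}$ be admissible scramblings in the bases $(p_i)_{i\geq1}$, let $x_{n,i}=\sigma_i(\varphi_{p_i}(n))$, and let $0<\delta<1$. Then with probability at least $1-\delta$, for all $N\geq1$ and $d\geq1$ the points $x_n=(x_{n,1},\ldots,x_{n,d})$ satisfy
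 \begin{equation*}
  D_N^*(x_1,\ldots,x_N)\leq C\left(\frac{d+\delta^{-1}}{N}\right)^c.
 \end{equation*}
\end{theorem}

For fixed $\delta$, every initial segment with $N\geq C'd\varepsilon^{-1/c}$ points therefore has discrepancy at most $\varepsilon$. By \cite{H04} the dependence on $d$ is best possible. The same matrix satisfies (\ref{classical}) for every $d$. If only two digits are scrambled, its first $d$ columns are determined by $2d$ permutations. These take $\mathcal{O}(d^2\log^2(2d))$ bits, whatever the number of points and the precision.

The proof gives $c=5\cdot10^{-7}$, and we have not optimized this value. Thus the theorem establishes tractability. It does not reach the rate $\sqrt{d/N}$ of the hybrid matrices, and the permutations are not explicit.

The main part of the proof uses no arithmetic and gives the following.

\begin{theorem}
 \label{general}
 Let $y_1,\ldots,y_N\in[0,1)^d$ be balanced in integer bases with $\max(i,2)\leq b_i\leq B$ for all $i$. Apply admissible scramblings to the coordinates. Then with probability at least $1-N^{-3}$ the resulting points satisfy
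 \begin{equation*}
  D_N^*\leq CBN^{-1/4000},
 \end{equation*}
 where $C$ is an absolute constant.
\end{theorem}

This applies to every $(0,m,d)$-net and $(0,d)$-sequence in a base $b\geq d$. For the Faure sequence in the smallest prime base $b\geq d$ we have $B\leq2d$, and the bound is polynomial. Proposition \ref{lower} below shows that balancedness alone does not imply such a bound. In particular none holds for the randomized Halton sequence used in \cite{L14}.

The difficulty is that the bases are hardly larger than the dimension. A box with sides $1-1/d$ excludes only $\mathcal{O}(\log d)$ residue classes modulo each prime. This is too little randomness for the usual combination of a concentration inequality with a union bound over all boxes. Instead we show that every box with many long sides has one side that can be dropped at almost no cost. To find it, we replace the box by a signed product over a random half of these sides. The effect of dropping any remaining side hardly changes, and the permutations of the remaining sides are independent of the product. This is repeated until few sides are left, and then a union bound suffices.

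Reducing a union bound by passing to a subsample is an idea from property testing and the sampling of dense optimization problems \cite{GGR98,AFKK03}. Removing one prime at a time is familiar from sieve theory.

\section{Preliminaries}

The letter $C$ denotes absolute constants which may change from line to line, and $e(u)=\exp(2\pi\sqrt{-1}\,u)$.

We call $t\in[0,1]^d$ a \textit{corner}. We write $s_i=1-t_i$ and $s(t)=\sum_is_i$, and say that coordinate $i$ is \textit{active} if $t_i<1$. If $v\leq t\leq w$ coordinatewise, then
\begin{equation}
 \label{sandwich}
 |\cD(t)|\leq\max(|\cD(v)|,|\cD(w)|)+\prod_iw_i-\prod_iv_i,
\end{equation}
and the difference of the products is at most $\sum_i(w_i-v_i)$. If $s(t)>S\geq1$, we can set coordinates equal to $1$, one at a time, until we reach a corner $t'$ with $S-1<s(t')\leq S$. The box $[0,t')$ contains $[0,t)$ and has volume at most $\exp(1-S)$. Hence, as in \cite{DP26b},
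\begin{equation}
 \label{mass}
 |\cD(t)|\leq|\cD(t')|+\exp(1-S).
\end{equation}

\begin{lemma}[{\cite[Theorem 1.15]{G08}}]
 \label{bracket}
 For $k\geq1$ and $0<\eta\leq1$ there is a set of at most $\frac12(2e)^k(\eta^{-1}+1)^k$ pairs $(v,w)$ in $[0,1]^k$ with $\prod_iw_i-\prod_iv_i\leq\eta$ such that every $t\in[0,1]^k$ satisfies $v\leq t\leq w$ for one of them.
\end{lemma}

\begin{lemma}[Large sieve, \cite{MV73}]
 \label{sieve}
 If $|G(n)|\leq1$ for $1\leq n\leq N$, then
 \begin{equation*}
  \sum_{p\leq P}\sum_{a=1}^{p-1}\left|\frac1N\sum_{n=1}^NG(n)e(an/p)\right|^2\leq1+\frac{P^2}{N},
 \end{equation*}
 where $p$ runs over the primes.
\end{lemma}

\begin{lemma}[{\cite[Theorem 4]{H63}}]
 \label{hoeffding}
 Let $Z$ and $Z'$ be sums of $k$ values drawn from the same finite list of reals, without and with replacement respectively. Then $\E\phi(Z)\leq\E\phi(Z')$ for every convex $\phi:\mathbb{R}\to\mathbb{R}$.
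\end{lemma}

\begin{lemma}
 \label{subgauss}
 Let $h_1,\ldots,h_b$ be vectors in a Hilbert space with $\sum_a\|h_a\|^2\leq1$, and let $S$ be a uniformly random $k$-element subset of $\{1,\ldots,b\}$. Then
 \begin{equation*}
  \E\exp\left(\frac18\Big\|\sum_a(\mathbf{1}_S(a)-k/b)h_a\Big\|^2\right)\leq2.
 \end{equation*}
\end{lemma}

\begin{proof}
By Jensen's inequality we may replace $k/b$ by $\mathbf{1}_{S'}(a)$ for an independent copy $S'$ of $S$. Match $S\setminus S'$ with $S'\setminus S$ uniformly at random. Given the unordered pairs of the matching, the sum has the form $\sum_j\xi_jv_j$ with independent uniform signs $\xi_j$ and $\sum_j\|v_j\|^2\leq2$. By the inequalities of Khintchine and Minkowski, the even moments of its norm are at most those of $\sqrt2\,\zeta$, where $\zeta$ is standard normal. Finally $\E\exp(\zeta^2/4)=\sqrt2$.
\end{proof}

The next two lemmas will be used together, first in Section \ref{S4} and again in Section \ref{S5}.

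\begin{lemma}
 \label{exceptional}
 Let $\sigma_1,\ldots,\sigma_d$ be independent. Let $\Omega$ be a finite set of pairs $(i,\tau)$ with $1\leq i\leq d$, and let $\cG$ be a finite index set with a set $I(g)\subset\{1,\ldots,d\}$ for each $g\in\cG$. For $g\in\cG$ and $(i,\tau)\in\Omega$ with $i\notin I(g)$, let $Z(g,i,\tau)\geq0$ be a bounded function of $\sigma_i$ and $(\sigma_j)_{j\in I(g)}$. Let $\bar Z(g,i,\tau)$ be its expectation over $\sigma_i$. Suppose that $m$ is an integer with
 \begin{equation*}
  1\leq m\leq|\Omega|,\qquad e|\Omega|/m\leq\Lambda,\qquad|\cG|\leq\Lambda^m.
 \end{equation*}
 Call $i\notin I(g)$ \textup{exceptional} for $g$ if $Z(g,i,\tau)>\Lambda^{12}\bar Z(g,i,\tau)$ for some $\tau$. Then with probability at least $1-\Lambda^{-m}$, every $g\in\cG$ has fewer than $m/4$ exceptional coordinates.
\end{lemma}

\begin{proof}
Let $k=\lceil m/4\rceil$. Fix $g$ and $k$ pairs from $\Omega$ with distinct coordinates outside $I(g)$. Given $(\sigma_j)_{j\in I(g)}$, the $k$ inequalities are independent events. Each has probability at most $\Lambda^{-12}$, by Markov's inequality. There are at most $(e|\Omega|/m)^m\leq\Lambda^m$ choices of the pairs. So the failure probability is at most $\Lambda^{2m-12k}\leq\Lambda^{-m}$.
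\end{proof}

\begin{lemma}
 \label{select}
 Let $|J|=m\geq1$ and let $\xi$ be uniform on $\{-1,1\}^J$. Let $U_i(\xi),V_i(\xi)\geq0$ satisfy $\E_\xi\sum_{i\in J}U_i\leq U$ and $\E_\xi\sum_{i\in J}V_i\leq V$. Then for some $\xi$ at least $m/4$ indices $i$ satisfy
 \begin{equation*}
  \xi_i=1,\qquad U_i(\xi)\leq8U/m,\qquad V_i(\xi)\leq8V/m.
 \end{equation*}
\end{lemma}

\begin{proof}
For random $\xi$ and an independent uniform $i\in J$, the three conditions hold together with probability at least $1/2-1/8-1/8$.
\end{proof}

Finally, let $f=(f_1,\ldots,f_d)$ be functions with values in $[0,1]$, and let $J\subset\{1,\ldots,d\}$. The \textit{random halving} of $f$ on $J$ is the tuple $f^\xi$ with
\begin{equation}
 \label{halving}
 f_i^\xi=f_i+\xi_i(1-f_i)\quad(i\in J),\qquad f_i^\xi=f_i\quad(i\notin J),
\end{equation}
where $\xi$ is uniform on $\{-1,1\}^J$. For $i\in J$ the function $f_i^\xi$ equals $1$ if $\xi_i=1$, and $2f_i-1$ otherwise. In particular $|f_i^\xi|\leq1$ and $\E_\xi f_i^\xi=f_i$.

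\section{Randomized Halton sequences}

The following elementary bound shows that the kind of randomization matters.

\begin{proposition}
 \label{lower}
 Suppose that there are integers $\alpha_i,\beta_i$ such that $\lfloor p_ix_{n,i}\rfloor\equiv\alpha_in+\beta_i\pmod{p_i}$ for all $n\leq N$ and $i\leq d$. If $\binom dk>8N$, then $D_N^*(x_1,\ldots,x_N)\geq64^{-k}/2$.
\end{proposition}

\begin{proof}
By the pigeonhole principle there are distinct $k$-element sets $A,A'\subset\{1,\ldots,d\}$ such that $\theta=\sum_{i\in A}\alpha_i/p_i-\sum_{i\in A'}\alpha_i/p_i$ lies within $1/(8N)$ of an integer. Put
\begin{equation*}
 g(x)=\prod_{i\in A\setminus A'}e\left(\frac{\lfloor p_ix_i\rfloor}{p_i}\right)\prod_{i\in A'\setminus A}e\left(-\frac{\lfloor p_ix_i\rfloor}{p_i}\right).
\end{equation*}
Then $\int g\,d\lambda=0$ and $g(x_n)=e(n\theta+\theta_0)$ for some $\theta_0$. So the mean of $g$ over the points has modulus at least $\cos(\pi/4)>1/2$. Each of the at most $2k$ factors of $g$ is a linear combination of indicators of intervals $[0,j/p_i)$, and the moduli of its coefficients sum to at most $1+2\pi<8$. Hence $1/2\leq8^{2k}D_N^*$.
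\end{proof}

The hypothesis holds for the plain Halton sequence, for the random-start sequences of \cite{WH00}, and for linear scramblings with digital shift \cite{M98}. The proof also works if the prime $2$ is omitted, as in \cite{L14}. For each fixed $k$ and $\varepsilon<64^{-k}/2$, these sequences need at least $\binom dk/8$ points. So they admit no bound polynomial in $d$ and $\varepsilon^{-1}$.

\section{Proof of Theorem \ref{general}}
\label{S4}

Put
\begin{equation*}
 L=\log N,\qquad X=N^{1/4000},\qquad Q=N^{1/6},\qquad Y=N^{1/5},\qquad\gamma=1/250.
\end{equation*}
We may assume that $N$ exceeds a large absolute constant and that $B\leq X$, since otherwise the claim is trivial. We shall prove that, with probability at least $1-N^{-3}$,
\begin{equation}
 \label{goal}
 D_N^*\leq3/X.
\end{equation}
Since $b_i\geq i$, at most $P$ coordinates have $b_i\leq P$. In particular $d\leq X$.

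Let $\mu$ be the empirical probability measure of the unscrambled points $y_n$, and let $\nu=\mu-\lambda$. We write $\nu(G)=\int G\,d\nu$. A value $\tau\in[0,1]$ for coordinate $i$ is called \textit{$l$-digit} if $\tau\in b_i^{-l}\mathbb{Z}$. For such $\tau$, let $f_{i,\tau}$ be the indicator of the union of the $b_i$-adic intervals of length $b_i^{-l}$ that $\sigma_i$ maps into $[0,\tau)$. We regard it as a function of the $i$th variable. The local discrepancy of the scrambled points is then $\cD(t)=\nu(\prod_if_{i,t_i})$.

Let $A_l$ denote averaging over the $b_i$-adic intervals of length $b_i^{-l}$. Then $A_lf_{i,\tau}$ is a convex combination of $f_{i,\tau^-}$ and $f_{i,\tau^+}$, where $\tau^-$ and $\tau^+$ are obtained by rounding $\tau$ down and up to $l$ digits.

\subsection*{A potential function}

In each base $b$ we use the Walsh functions. They are orthonormal and have modulus one. Those of level at most $l$ span the functions that are constant on the $b$-adic intervals of length $b^{-l}$, and only the constant $1$ has level $0$. For a product $\chi=\prod_i\chi_i$ of Walsh functions of levels $l_i$, put $q(\chi)=\prod_ib_i^{l_i}$ and $\supp\chi=\{i:l_i>0\}$. Since $|\supp\chi|!\leq q(\chi)$, we have
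\begin{equation}
 \label{support}
 |\supp\chi|\leq CL/\log L\leq L\qquad\text{whenever }q(\chi)\leq Y.
\end{equation}
Moreover $\sum_\chi q(\chi)^{-3}\leq\prod_i(1-b_i^{-2})^{-1}<3$. So at most $3u^3$ functions $\chi$ have $q(\chi)\leq u$.

\begin{lemma}
 \label{bessel}
 If $|G|\leq1$, then $\sum_{q(\chi)\leq Y}|\nu(\chi G)|^2\leq9$.
\end{lemma}

\begin{proof}
If $q(\chi),q(\chi')\leq Y$, then $\chi\overline{\chi'}$ is constant on the cells of a partition into at most $Y^2$ elementary boxes. As the points are balanced, $|\nu(\chi\overline{\chi'})|\leq Y^2/N$. The Gram matrix of these functions in $L^2(\mu)$ therefore has norm at most $1+3Y^5/N=4$. Hence $\sum|\mu(\chi G)|^2\leq4$. Bessel's inequality gives $\sum|\lambda(\chi G)|^2\leq1$.
\end{proof}

For a tuple $f=(f_1,\ldots,f_d)$, where $f_i$ is a bounded function of the $i$th variable, define
\begin{gather*}
 a_\chi(f)=q(\chi)^{-\gamma}\,\nu\Big(\chi\prod_{i\notin\supp\chi}f_i\Big),\\
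 \Phi(f)^2=X^{-3}+\sum_{q(\chi)\leq Q}|a_\chi(f)|^2,\qquad
 \Gamma_i(f)^2=\sum_{q(\chi)\leq Y,\ i\in\supp\chi}|a_\chi(f)|^2.
\end{gather*}
For a function $\psi$ of the $i$th variable, let $T_i^f\psi$ be the vector of the numbers $a_\chi$, evaluated with $\psi$ in place of $f_i$, where $\chi$ runs over $q(\chi)\leq Q$ with $i\notin\supp\chi$. We give it the Euclidean norm. The map $T_i^f$ is linear. Neither $T_i^f$ nor $\Gamma_i(f)$ depends on $f_i$.

If $f$ and $f'$ differ only in coordinate $i$, then
\begin{equation}
 \label{triangle}
 \Phi(f)\leq\Phi(f')+\|T_i^f(f_i-f_i')\|.
\end{equation}
The function $\Phi$ is convex in each $f_i$, and it does not decrease when a constant $f_i\in[0,1]$ is replaced by $1$. For a corner $t$ we write $\Phi(t)$, $\Gamma_i(t)$ and $T_i^t$, meaning $f=(f_{i,t_i})_i$. The term $\chi=1$ shows that $|\cD(t)|\leq\Phi(t)$.

Let $\mathcal{V}_{i,l}\subset L^2[0,1)$ be the span of the Walsh functions in base $b_i$ of levels $1,\ldots,l$, and suppose $b_i^l\leq X^3$. If $\chi_i$ is one of these functions, the entries of $T_i^f\chi_i$ are $q(\chi_i)^\gamma a_{\chi\chi_i}(f)$, and $q(\chi\chi_i)\leq QX^3\leq Y$. This bounds the Hilbert--Schmidt norm, and so also the operator norm:
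\begin{equation}
 \label{HS}
 \big\|T_i^f|_{\mathcal{V}_{i,l}}\big\|_{HS}\leq b_i^{\gamma l}\,\Gamma_i(f).
\end{equation}
In the same way, for any two tuples $f$ and $g$,
\begin{equation}
 \label{HSdiff}
 \big\|(T_i^g-T_i^f)|_{\mathcal{V}_{i,1}}\big\|_{HS}^2\leq b_i^{2\gamma}\sum_{q(\chi)\leq Y,\ i\in\supp\chi}|a_\chi(g)-a_\chi(f)|^2.
\end{equation}

\begin{lemma}
 \label{tail}
 Let all $f_i$ take values in $[0,1]$, and let $f^\xi$ be the random halving on any set $J$. Then
 \begin{equation}
  \label{tailbound}
  \E_\xi\sum_{Q<q(\chi)\leq Y}|a_\chi(f^\xi)|^2\leq X^{-4}
 \end{equation}
 and $\E_\xi\sum_i\Gamma_i(f^\xi)^2\leq L\,\E_\xi\Phi(f^\xi)^2$. Moreover
 \begin{equation}
  \label{gamma}
  \Gamma_i(f)\leq\Phi(f),\qquad\sum_i\Gamma_i(f)^2\leq L\,\Phi(f)^2.
 \end{equation}
\end{lemma}

\begin{proof}
By Jensen's inequality it suffices to prove (\ref{tailbound}) when $J$ contains all coordinates. Put $G_\xi=\prod_if_i^\xi$. The number $a_\chi(f^\xi)$ does not depend on the signs $\xi_i$ with $i\in\supp\chi$. When these signs are all $1$, it equals $q(\chi)^{-\gamma}\nu(\chi G_\xi)$. Hence
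\begin{equation*}
 \E_\xi|a_\chi(f^\xi)|^2\leq2^{|\supp\chi|}q(\chi)^{-2\gamma}\,\E_\xi|\nu(\chi G_\xi)|^2.
\end{equation*}
By (\ref{support}) and Lemma \ref{bessel}, the sum in (\ref{tailbound}) is at most $N^{o(1)}Q^{-2\gamma}=N^{-1/750+o(1)}\leq X^{-4}$. The other claims follow from (\ref{tailbound}) and (\ref{support}), with $J=\emptyset$ for (\ref{gamma}).
\end{proof}

We shall move a corner step by step to $(1,\ldots,1)$ and show that $\Phi$ cannot drop much on the way.

\subsection*{Rounding digits}

Let $k_i$ be the least integer with $b_i^{k_i}\geq X^2$. Then $k_i\geq2$ and $b_i^{k_i}\leq X^3$. A \textit{fine corner} is one in which each $t_i$ is $k_i$-digit. The first step needs no randomness.

\begin{lemma}
 \label{late}
 Every fine corner $t$ can be rounded, up or down in each coordinate, to a two-digit corner $t'$ with $\Phi(t)\leq\exp(C\sqrt L)\,\Phi(t')$.
\end{lemma}

\begin{proof}
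Put $f_i=f_{i,t_i}$ and $\psi_i=f_i-A_2f_i$. The function $A_lf_i-A_{l-1}f_i$ lies in $\mathcal{V}_{i,l}$, is bounded by $1$, and is supported on one interval of length $b_i^{1-l}$. By (\ref{HS}), for every tuple $g$,
\begin{equation*}
 \|T_i^g\psi_i\|\leq\sum_{l=3}^{k_i}b_i^{-(l-1)/2+\gamma l}\,\Gamma_i(g)\leq4b_i^{-1+3\gamma}\,\Gamma_i(g).
\end{equation*}
For $0\leq u\leq1$ the functions $g_i(u)=A_2f_i+u\psi_i$ take values in $[0,1]$. Since $\sum_ib_i^{-2+6\gamma}\leq C$, the Cauchy--Schwarz inequality and (\ref{gamma}) give
\begin{equation*}
 \frac{d}{du}\Phi(g(u))\leq\sum_i\|T_i^{g(u)}\psi_i\|\leq C\sqrt L\,\Phi(g(u)).
\end{equation*}
So $\Phi(t)\leq\exp(C\sqrt L)\Phi(g(0))$. By convexity in each coordinate, $\Phi(g(0))\leq\Phi(t')$ for some rounding $t'$.
\end{proof}

A \textit{reduction of level $2$} rounds a two-digit coordinate up or down to one digit. A \textit{reduction of level $1$} replaces a one-digit coordinate by $1$.

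\begin{lemma}
 \label{round}
 With probability at least $1-N^{-4}$ the following holds for all integers $1\leq r\leq P\leq2X$, all $l\in\{1,2\}$ and all $R\geq1/2$. Let $t$ be a two-digit corner with at most $r$ active coordinates, all with $b_i\leq P$. Let $J$ be a set of active coordinates for which $b_i\geq R$ and $t_i$ is $l$-digit. Then reductions of level $l$ in all coordinates of $J$ can be chosen so that the resulting corner $t'$ satisfies
 \begin{equation*}
  \Phi(t)\leq\Phi(t')\exp\left(C\sqrt{rL}\;R^{-l(1/2-\gamma)}(\log2P)^2\right).
 \end{equation*}
\end{lemma}

\begin{proof}
Fix $r$, $P$ and $l$. A \textit{path} is a sequence of corners $t^0,\ldots,t^k$, where $t^0$ is a corner as in the lemma and $t^j$ arises from $t^{j-1}$ by a reduction of level $l$ in an active coordinate $i_j$. The $i_j$ are required to be distinct. There are at most $(1+P^3)^r(1+2P)^r\leq(2P)^{4r}$ paths.

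Fix a path. For $i=i_j$ and $\tau=t_i^{j-1}$ put $\psi_j=f_{i,\tau}-A_{l-1}f_{i,\tau}$ and
\begin{equation*}
 U_j=\frac{\|T_i^{t^{j-1}}\psi_j\|}{b_i^{-l(1/2-\gamma)}\,\Gamma_i(t^{j-1})},
\end{equation*}
where $0/0=0$. Let $\omega_j=\pi_i$ if $l=1$, and $\omega_j=\Pi_i$ if $l=2$. Condition on all permutations of first and second digits other than $\omega_j$. Then the operator and the denominator are fixed, and
\begin{equation*}
 \psi_j=\sum_a\left(\mathbf{1}_S(a)-|S|/b_i\right)\left(\mathbf{1}_{I_a}-b_i^{-l}\right).
\end{equation*}
Here the $I_a$ are the $b_i$ subintervals of length $b_i^{-l}$ of a fixed interval of length $b_i^{1-l}$, and $S$ is a uniformly random set of fixed size. The functions $\mathbf{1}_{I_a}-b_i^{-l}$ are the projections onto $\mathcal{V}_{i,l}$ of orthogonal functions of norm $b_i^{-l/2}$. So (\ref{HS}) gives
\begin{equation*}
 \sum_a\big\|T_i^{t^{j-1}}(\mathbf{1}_{I_a}-b_i^{-l})\big\|^2\leq b_i^{-l+2\gamma l}\,\Gamma_i(t^{j-1})^2.
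\end{equation*}
By Lemma \ref{subgauss}, the expectation of $\exp(U_j^2/8)$ over $\omega_j$ is at most $2$.

After the $j$th reduction the function in coordinate $i_j$ no longer depends on $\omega_j$, and so neither do $U_{j+1},\ldots,U_k$. Integrating over $\omega_1,\omega_2,\ldots$ in this order, we get $\E\exp(\sum_jU_j^2/8)\leq2^r$. By Markov's inequality and a union bound, with probability at least $1-N^{-5}$ every path satisfies
\begin{equation}
 \label{path}
 \sum_jU_j^2\leq40(r\log2P+L).
\end{equation}
There are at most $8X^2\leq N$ triples $(r,P,l)$, so we may assume (\ref{path}) for all of them.

Now we choose the path. Suppose that $k'$ coordinates of $J$ are still untreated at $t^{j-1}$. Take one, $i=i_j$, for which $\Gamma_i(t^{j-1})$ is smallest, and put $\rho_j^2=\min(1,L/k')\geq1/P$. Since $\Gamma_i$ does not depend on coordinate $i$, (\ref{gamma}) yields
\begin{equation*}
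 \Gamma_i(t^{j-1})\leq\min\left(\rho_j\Phi(t^{j-1}),\ \Phi(t^j)\right).
\end{equation*}
Choose the reduction so that $\Phi(t^j)$ is at least the value of $\Phi$ with $A_{l-1}f_{i,\tau}$ in coordinate $i$. This is possible by the remarks after (\ref{triangle}). With $u_j=U_jR^{-l(1/2-\gamma)}$ we obtain
\begin{equation*}
 \Phi(t^{j-1})\leq\Phi(t^j)+u_j\min\left(\rho_j\Phi(t^{j-1}),\ \Phi(t^j)\right).
\end{equation*}
If $u_j\rho_j\leq1/2$, then $\log(\Phi(t^{j-1})/\Phi(t^j))\leq2u_j\rho_j$. Otherwise this logarithm is at most
\begin{equation*}
 \log(1+u_j)\leq u_j\rho_j+\log(1/\rho_j)\leq u_j\rho_j(1+\log P).
\end{equation*}
In both cases it is at most $Cu_j\rho_j\log2P$. Finally $\sum_j\rho_j^2\leq\min(r,L(1+\log P))$, so (\ref{path}) gives $(\sum_jU_j^2)(\sum_j\rho_j^2)\leq CrL(\log2P)^2$. The lemma follows by the Cauchy--Schwarz inequality.
\end{proof}

\subsection*{Dropping a side}

For $l=1$ and $R\approx P$, Lemma \ref{round} gains a power of $P$ only if $r$ is much smaller than $P$. The next lemma brings us into this situation.

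\begin{lemma}
 \label{thin}
 With probability at least $1-N^{-4}$ the following holds for every integer $P$ with $L^{50}\leq P\leq2X$ and for $K=P^{1/50}$. Let $t$ be a two-digit corner with $s(t)\leq L$ whose active coordinates all have $b_i\leq P$. Suppose that $t_i$ is one-digit whenever $b_i>P/K$. Call $i$ \textup{light} if $b_i>P/K$ and $0<s_i\leq K^2/P$. Then:
 \begin{enumerate}
  \item At most $2P/K$ active coordinates are not light.
  \item If there are at least $P/\sqrt K$ light coordinates, then one of them can be replaced by $1$ so that the new corner $t'$ satisfies $(1-P^{-1.05})\Phi(t)\leq\Phi(t')$.
 \end{enumerate}
\end{lemma}

\begin{proof}
Note that $L\leq K$, and that $P$ is large because $N$ is. At most $P/K$ coordinates have $b_i\leq P/K$, and at most $LP/K^2\leq P/K$ have $s_i>K^2/P$. This proves the first claim.

\textit{The random event.} Let $\Omega$ be the set of pairs $(i,\tau)$ with $P/K<b_i\leq P$, $\tau$ one-digit and $0<1-\tau\leq K^2/P$. Then $|\Omega|\leq PK^2$. Fix an integer $m$ with $P/\sqrt K\leq m\leq\min(P,|\Omega|)$. Let $\cG$ index the tuples $g$ of the following form:
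\begin{itemize}
 \item $g_i=f_{i,\tau}$, with $b_i\leq P$ and two-digit $\tau<1$, in at most $2P/K$ coordinates;
 \item $g_i=2f_{i,\tau}-1$, with $(i,\tau)\in\Omega$, in at most $m$ further coordinates;
 \item $g_i=1$ in all other coordinates.
\end{itemize}
The index records only the coordinates and the values $\tau$, so it is not random. Let $I(g)$ consist of the coordinates of the first two kinds. We have
\begin{equation*}
 |\cG|\leq(1+P^3)^{2P/K}(e|\Omega|/m)^m\leq e^m(eK^{5/2})^m\leq K^{3m}.
\end{equation*}
Apply Lemma \ref{exceptional} with $\Lambda=K^3$ and $Z(g,i,\tau)=\|T_i^g(f_{i,\tau}-\tau)\|^2$. Since $m\geq L^{49}$, with probability at least $1-N^{-4}$ its conclusion holds for all $P$ and $m$.

The random function $f_{i,\tau}-\tau$ has squared norm $\tau(1-\tau)$, and its distribution is invariant under permutations of the $b_i$ intervals. Its covariance on $\mathcal{V}_{i,1}$ is therefore $\tau(1-\tau)/(b_i-1)$ times the identity. By (\ref{HS}),
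\begin{equation}
 \label{zbar}
 \bar Z(g,i,\tau)\leq2K^3P^{2\gamma-2}\,\Gamma_i(g)^2.
\end{equation}

\textit{Halving changes little.} Now fix the scramblings in this event. Let $J$ be the set of light coordinates of $t$, and $m=|J|\geq P/\sqrt K$. Write $f=(f_{i,t_i})_i$, $\Phi=\Phi(f)$ and $\psi_i=f_i-t_i$. Let $f^\xi$ be the random halving on $J$. Each $a_\chi(f^\xi)$ is affine in every $\xi_i$ and has mean $a_\chi(f)$. Put
\begin{equation*}
 W=\E_\xi\sum_{q(\chi)\leq Q}|a_\chi(f^\xi)-a_\chi(f)|^2,\qquad\text{so that}\qquad\E_\xi\Phi(f^\xi)^2=\Phi^2+W.
\end{equation*}
The variance of such a function of $\xi$ is at most the sum of the mean squares of its partial derivatives, as one sees by expanding in monomials. Thus
\begin{equation*}
 W\leq\sum_{i\in J}\E_\xi\|T_i^{f^\xi}(1-f_i)\|^2
 \leq\sum_{i\in J}\E_\xi\left(2s_i^2\|T_i^{f^\xi}1\|^2+2s_iP^{2\gamma}\Gamma_i(f^\xi)^2\right).
\end{equation*}
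Here we used $1-f_i=s_i-\psi_i$, $\|\psi_i\|_2^2\leq s_i$ and (\ref{HS}). The number $\|T_i^{f^\xi}1\|$ does not depend on $\xi_i$, and it is at most $\Phi(f^\xi)$ when $\xi_i=1$. So its mean square is at most $2(\Phi^2+W)$. Using Lemma \ref{tail}, $s_i\leq K^2/P$ and $\sum_is_i\leq L\leq K$, we get
\begin{equation*}
 W\leq6K^3P^{2\gamma-1}(\Phi^2+W)\leq6P^{-0.93}(\Phi^2+W).
\end{equation*}
Hence $W\leq12P^{-0.93}\Phi^2$. By (\ref{tailbound}), the terms with $Q<q(\chi)\leq Y$ have total variance at most $X^{-4}\leq2\Phi^2/P$. Therefore
\begin{equation*}
 \E_\xi\sum_{q(\chi)\leq Y}|a_\chi(f^\xi)-a_\chi(f)|^2\leq P^{-0.9}\Phi^2.
\end{equation*}
Together with (\ref{HSdiff}) and (\ref{support}) this gives
\begin{equation*}
 \E_\xi\sum_{i\in J}\|(T_i^{f^\xi}-T_i^f)\psi_i\|^2\leq\frac{K^2}{P}P^{2\gamma}L\,P^{-0.9}\Phi^2\leq P^{-1.8}\Phi^2.
\end{equation*}
Lemma \ref{tail} also gives $\E_\xi\sum_i\Gamma_i(f^\xi)^2\leq2K\Phi^2$.

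\textit{The choice of the side.} By Lemma \ref{select} there is a $\xi$ such that $g=f^\xi$ and at least $m/4$ coordinates $i\in J$ satisfy
\begin{equation*}
 \xi_i=1,\qquad\|(T_i^g-T_i^f)\psi_i\|^2\leq8P^{-1.8}\Phi^2/m,\qquad\Gamma_i(g)^2\leq16K\Phi^2/m.
\end{equation*}
The tuple $g$ belongs to $\cG$, and these coordinates lie outside $I(g)$. So one of them is not exceptional. For this $i$, (\ref{zbar}) and $m\geq P^{0.99}$ give
\begin{equation*}
 \|T_i^g\psi_i\|^2\leq32K^{40}P^{2\gamma-2}\Phi^2/m\leq32P^{-2.18}\Phi^2.
\end{equation*}
It follows that $\|T_i^f\psi_i\|\leq P^{-1.05}\Phi$. Now use (\ref{triangle}) to replace $f_i$ by the constant $t_i$, and then replace this constant by $1$.
\end{proof}

\subsection*{Conclusion of the proof}

Assume that the events of Lemmas \ref{round} and \ref{thin} occur. Let $t$ be a fine corner with $s(t)\leq L/2$. First apply Lemma \ref{late}. Then let $P$ run downwards through the powers of two, from the least one that is at least $X$ down to $2$. At the start of stage $P$ all active coordinates have $b_i\leq P$. The stage has three steps, and we record the logarithm of the factor lost in each.

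\begin{enumerate}
 \item Apply Lemma \ref{round} with $l=2$, $r=P$ and $R=P^{0.98}/2$ to all active coordinates with $b_i\geq R$. The loss is at most $C\sqrt L\,P^{-0.4}$.
 \item If $P\geq L^{50}$, apply Lemma \ref{thin} until fewer than $P^{0.99}$ light coordinates remain. This takes at most $P$ applications, so the loss is at most $2P^{-0.05}$. At most $3P^{0.99}$ coordinates are then active.
 \item Apply Lemma \ref{round} with $l=1$ and $R=P/2$ to all active coordinates with $b_i>P/2$. If $P\geq L^{50}$, the loss is at most $C\sqrt L\,P^{-0.001}(\log2P)^2$. Otherwise we take $r=P$ and lose at most $C\sqrt L\,P^\gamma(\log2P)^2\leq CL^{0.7}(\log L)^2$.
\end{enumerate}
No coordinate ever falls below the lower one-digit rounding of its initial value. Hence the sum of the $s_i$ never exceeds $L/2+\sum_ib_i^{-1}\leq L/2+1+\log X\leq L$, as Lemma \ref{thin} requires.

Only $\mathcal{O}(\log L)$ stages have $P<L^{50}$. So the total loss is at most $CL^{0.7}(\log L)^3=o(L)$. The process ends at the corner $(1,\ldots,1)$. Balancedness gives $|\nu(\chi)|\leq q(\chi)/N$, whence
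\begin{equation*}
 \Phi(1,\ldots,1)^2\leq X^{-3}+3Q^5/N^2\leq2X^{-3}.
\end{equation*}
Therefore $|\cD(t)|\leq\Phi(t)\leq N^{o(1)}X^{-3/2}\leq1/X$.

By (\ref{mass}), every fine corner satisfies $|\cD(t)|\leq1/X+eN^{-1/2}$. By (\ref{sandwich}), passing to arbitrary corners costs at most $dX^{-2}\leq1/X$. This proves (\ref{goal}) and Theorem \ref{general}. \qed

\section{Proof of Theorem \ref{main}}
\label{S5}

Fix a large $N$, and keep $L=\log N$ and $X=N^{1/4000}$. Let $\Delta(P)$ be the star discrepancy of the first $N$ points in the coordinates with $p_i\leq P$. The bound (\ref{goal}) controls $\Delta(P)$ for $P\leq X$. We add the larger primes in dyadic blocks.

For $p_i>\sqrt X$, replace the permutations of the third and later digits by new independent uniform permutations, one for each position. The scramblings remain admissible. By (\ref{sandwich}), applied with two-digit values in these coordinates, each $\Delta(P)$ changes by at most $\sum_{p>\sqrt X}p^{-2}\leq2X^{-1/2}$. We work with the modified matrix. In it, $x_{n,i}$ is uniformly distributed whenever $p_i>\sqrt X$.

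In this section functions are defined on $\{1,\ldots,N\}$. We write $\mu(G)=N^{-1}\sum_nG(n)$, and $f_{i,\tau}(n)=\mathbf{1}_{[0,\tau)}(x_{n,i})$ for any $\tau\in[0,1]$. A residue class modulo $q$ has $\mu$-measure at most $1/q+1/N$.

\begin{lemma}
 \label{block}
 Let $P\geq X$, $J=\{i:P/2<p_i\leq P\}$ and $h=2/P+1/N$. Let $w$ be a $[0,1]$-valued function independent of $(\sigma_i)_{i\in J}$. Then for every fixed corner $t$ and $u>0$,
 \begin{equation*}
  \mathbb{P}\left(\Big|\mu\Big(w\Big(\prod_{i\in J}f_{i,t_i}-\prod_{i\in J}t_i\Big)\Big)\Big|>u\right)\leq2\exp\left(-\frac{u^2}{8h}\right).
 \end{equation*}
\end{lemma}

\begin{proof}
Consider one $i\in J$ and a fixed $[0,1]$-valued function $v$. Then $\mu(v(1-f_{i,t_i}))=Z_1+Z_2$. Here $Z_1$ is the sum of $\lfloor p_is_i\rfloor$ values drawn without replacement from the $v\mu$-masses of the residue classes modulo $p_i$, all of which lie in $[0,h]$. The term $Z_2\in[0,h]$ comes from one further class. We have $\E(Z_1+Z_2)=s_i\mu(v)\leq s_i$.

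Any random variable $Z\in[0,h]$ satisfies $\E\exp(z(Z-\E Z))\leq\exp(z^2h\,\E Z)$ for $|z|\leq1/h$. By Lemma \ref{hoeffding} the same bound holds for $Z_1$. The Cauchy--Schwarz inequality gives
\begin{equation*}
 \E\exp\big(z\mu(v(f_{i,t_i}-t_i))\big)\leq\exp(2z^2hs_i)\qquad\text{for }|z|\leq1/(2h).
\end{equation*}
With all indices in $J$, the quantity to be estimated is the sum of martingale differences
\begin{equation*}
 \sum_i\Big(\prod_{j>i}t_j\Big)\,\mu\Big(w\,(f_{i,t_i}-t_i)\prod_{j<i}f_{j,t_j}\Big).
\end{equation*}
Since $\sum_is_i\prod_{j>i}t_j\leq1$, its moment generating function is at most $\exp(2z^2h)$ in the same range. We may assume $u\leq1$, and we take $z=\pm u/(4h)$.
\end{proof}

Let $w$ be the product of the $f_{i,t_i}$ with $p_i\leq P/2$. For a corner $t$ in the coordinates with $p_i\leq P$ we then have
\begin{equation}
 \label{split}
 |\cD(t)|\leq\Delta(P/2)+\Big|\mu\Big(w\Big(\prod_{i\in J}f_{i,t_i}-\prod_{i\in J}t_i\Big)\Big)\Big|.
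\end{equation}

\begin{lemma}
 \label{middle}
 Let $P$ be an integer with $X<P\leq N/L^{240}$, and put $M=\min(P,N/P)$. With probability at least $1-N^{-4}$,
 \begin{equation*}
  \Delta(P)\leq\Delta(P/2)+CM^{-1/480}.
 \end{equation*}
\end{lemma}

\begin{proof}
Put $K=M^{1/60}$. Then $K\geq L^4$ and $P/K>\sqrt X$. By (\ref{sandwich}) and (\ref{mass}), at a cost of $C/K$ it suffices to consider corners with $s(t)\leq L$ whose coordinates are multiples of $1/\lceil PK\rceil$. We call these multiples grid values. Call $i$ \textit{light} if $p_i>P/K$ and $0<s_i\leq K^2/P$. As before, at most $2P/K$ active coordinates are not light. We first show that light coordinates can be dropped as long as there are at least $P/\sqrt K$ of them.

\textit{The random event.} Let $\Omega$ be the set of pairs $(i,\tau)$ with $P/K<p_i\leq P$ and a grid value $\tau$ with $0<1-\tau\leq K^2/P$. Then $|\Omega|\leq2PK^3$. Fix an integer $m$ with $P/\sqrt K\leq m\leq\min(P,|\Omega|)$. Let $\cG$ index the products $G$ of at most $2P/K$ factors $f_{i,\tau}$ with $p_i\leq P$ and grid values $\tau$, and at most $m$ factors $2f_{i,\tau}-1$ with $(i,\tau)\in\Omega$. The factors belong to distinct coordinates, which form $I(G)$. Then
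\begin{equation*}
 |\cG|\leq N^{6P/K}(2eK^{7/2})^m\leq K^{4m}.
\end{equation*}
Apply Lemma \ref{exceptional} with $\Lambda=K^4$ and $Z(G,i,\tau)=\mu(G(f_{i,\tau}-\tau))^2$. With probability at least $1-N^{-5}$ its conclusion holds for all $m$.

To bound $\bar Z$, write $p=p_i$ and $s=1-\tau$. Let $\kappa(n,n')$ be the covariance of $f_{i,\tau}(n)$ and $f_{i,\tau}(n')$. For uniform $x\in[0,1)$, let $v_1$ and $v_1+v_2$ be the variances of the conditional expectations of $\mathbf{1}_{[0,\tau)}(x)$ given the first digit and the first two digits. Then $v_1+v_2\leq s$. There are three cases.
\begin{itemize}
 \item If $p\nmid n-n'$, the first digits of $x_{n,i}$ and $x_{n',i}$ are a uniform pair of distinct digits. At most one of the two indicators is left undecided by its first digit. Hence $\kappa(n,n')=-v_1/(p-1)$.
 \item If $p\mid n-n'$ but $p^2\nmid n-n'$, the first digits agree and the same argument applies to the second digits. Hence $\kappa(n,n')=v_1-v_2/(p-1)$.
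 \item If $p^2\mid n-n'$, we use $|\kappa(n,n')|\leq s$.
\end{itemize}
So $\kappa(n,n')$ differs from $\frac{v_1}{p-1}\sum_{a=1}^{p-1}e(a(n-n')/p)$ by at most $0$, $2s/p$ and $2s$, respectively. We multiply by $G(n)G(n')/N^2$ and sum over $n$ and $n'$. Since $p>P/K$, $s\leq K^2/P$, $M\leq P$ and $PM\leq N$, we get
\begin{equation*}
 \bar Z(G,i,\tau)\leq V_i(G):=\frac{2K^3}{P^2}\sum_{a=1}^{p_i-1}\left|\frac1N\sum_{n=1}^NG(n)e(an/p_i)\right|^2+\frac{CK^4}{P^2M}.
\end{equation*}
By Lemma \ref{sieve} and $1+P^2/N\leq2P/M$, every $G$ with $|G|\leq1$ satisfies
\begin{equation}
 \label{sumV}
 \sum_{p_i\leq P}V_i(G)\leq\frac{CK^4}{PM}.
\end{equation}

\textit{Halving changes little.} Fix the scramblings in this event. Let $t$ have the set $J$ of light coordinates, with $m=|J|\geq P/\sqrt K$. Put $f_i=f_{i,t_i}$ and $\psi_i=f_i-t_i$, and let $f^\xi$ be the random halving on $J$. For $i\in J$ define
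\begin{equation*}
 F_i=\prod_{j\neq i}f_j,\qquad G_{\xi,i}=\prod_{j\neq i}f_j^\xi,\qquad G_\xi=\prod_jf_j^\xi.
\end{equation*}
For $S\subset J\setminus\{i\}$, let $\mathcal{C}_S$ be the set of $n$ such that $S=\{j\neq i:f_j(n)=0\}$. On $\mathcal{C}_S$ we have $G_{\xi,i}=\prod_{j\in S}\xi_j$, and outside these sets $G_{\xi,i}=0$. Also $F_i=\mathbf{1}_{\mathcal{C}_\emptyset}$. Hence
\begin{equation*}
 \E_\xi\,\mu\big(\psi_i(G_{\xi,i}-F_i)\big)^2=\sum_{S\neq\emptyset}\mu(\psi_i\mathbf{1}_{\mathcal{C}_S})^2
 \leq\mu(|\psi_i|)\max_{j\in J\setminus\{i\}}\mu\big(|\psi_i|(1-f_j)\big).
\end{equation*}
For $j\in J$ the function $1-f_j$ is supported on at most $2K^2$ residue classes modulo $p_j$. So $\mu(1-f_j)\leq4K^3/P$, and by the Chinese Remainder Theorem
\begin{equation*}
 \mu\big((1-f_i)(1-f_j)\big)\leq4K^4\left(\frac{K^2}{P^2}+\frac1N\right)\leq\frac{8K^6}{PM}.
\end{equation*}
As $|\psi_i|\leq(1-f_i)+K^2/P$, it follows that
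\begin{equation}
 \label{proxy}
 \E_\xi\,\mu\big(\psi_i(G_{\xi,i}-F_i)\big)^2\leq\frac{CK^9}{P^2M}.
\end{equation}

\textit{The choice of the side.} By (\ref{sumV}), (\ref{proxy}) and Lemma \ref{select}, there is a $\xi$ for which at least $m/4$ coordinates $i\in J$ satisfy $\xi_i=1$, hence $G_{\xi,i}=G_\xi$, together with
\begin{equation*}
 \mu\big(\psi_i(G_\xi-F_i)\big)^2\leq\frac{CK^9}{P^2M},\qquad V_i(G_\xi)\leq\frac{CK^4}{PMm}.
\end{equation*}
One of them is not exceptional for $G_\xi$. For this $i$,
\begin{equation*}
 \mu(\psi_iG_\xi)^2\leq\frac{CK^{52}}{PMm}\leq\frac{CK^{53}}{P^2M}.
\end{equation*}
Since $M=K^{60}$, we get $|\mu(\psi_iF_i)|\leq1/(PK)$. If $t'$ arises from $t$ by setting $t_i=1$, then $\cD(t)=t_i\cD(t')+\mu(\psi_iF_i)$. So $|\cD(t)|\leq|\cD(t')|+1/(PK)$.

\textit{Corners with few active coordinates.} After at most $P$ such steps, at a total cost of at most $1/K$, we reach a grid corner with at most $3P/\sqrt K$ active coordinates. The number of such corners is at most $N^{9P/\sqrt K}\leq\exp(9PK^{-1/4})$. Apply Lemma \ref{block} to each of them with $u=16K^{-1/8}$, noting that $h\leq3/P$. The total failure probability is at most $2\exp(-PK^{-1/4})\leq N^{-5}$. Now (\ref{split}) gives $\Delta(P)\leq\Delta(P/2)+CK^{-1/8}$.
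\end{proof}

For the last few blocks a direct union bound is enough, because only $\mathcal{O}(P/\log P)$ primes lie below $P$.

\begin{lemma}
 \label{top}
 Let $P>N/L^{240}$. With probability at least $1-N^{-4}$,
 \begin{equation*}
  \Delta(P)\leq\Delta(P/2)+CL^{-1/3}+C\left(\frac{P}{LN}\right)^{1/3}.
 \end{equation*}
\end{lemma}

\begin{proof}
Let $k$ be the number of primes up to $P$. By Chebyshev's estimates, $L\leq k\leq CP/L$. With $h=2/P+1/N$ put $\eta=hk$, so that $\eta\leq C/L+CP/(LN)$. We show that $\Delta(P)\leq\Delta(P/2)+C\eta^{1/3}$, and we may assume $\eta<1$. By Lemma \ref{bracket} and (\ref{sandwich}), at a cost of $\sqrt\eta$ it suffices to consider a fixed set of at most $(4e/\sqrt\eta)^k$ corners. Apply (\ref{split}) and Lemma \ref{block} to each of them with
\begin{equation*}
 u^2=8h\left(k\log(4e/\sqrt\eta)+5L\right)\leq C\eta\log(e/\eta)\leq C\eta^{2/3}.\qedhere
\end{equation*}
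\end{proof}

We can now finish the proof. Let $P_0$ be the largest power of two not exceeding $X$. For $d\leq N$ we have $p_d\leq CdL$, so only $\mathcal{O}(L)$ dyadic blocks are needed. With probability at least $1-N^{-2}$, we have $\Delta(P_0)\leq3/X$ by (\ref{goal}), and the conclusion of Lemma \ref{middle} or Lemma \ref{top} holds in each of these blocks.

Assume this, and let $d\leq N$ with $p_d>P_0$. Let $P$ be the least power of two with $P\geq p_d$, so that $P\leq CdL$. If $P\leq N/L^{240}$, summing geometric series gives
\begin{equation*}
 \Delta(P)\leq CX^{-1/480}+C(P/N)^{1/480}.
\end{equation*}
In this case $(P/N)^2\leq(CdL/N)L^{-240}\leq Cd/N$. If $P>N/L^{240}$, then Lemma \ref{top} is used $\mathcal{O}(\log L)$ times, and
\begin{equation*}
 \Delta(P)\leq CX^{-1/480}+CL^{-1/2}+CL^{-1/3}\log L+C(d/N)^{1/3}.
\end{equation*}
In this case $L^{-241}\leq Cd/N$. We add the error $2X^{-1/2}$ made at the start of the section. In all cases, including $p_d\leq P_0$, the original matrix satisfies
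\begin{equation}
 \label{final}
 D_N^*(x_1,\ldots,x_N)\leq CX^{-1/480}+C(d/N)^{1/1000}\leq C(d/N)^c,\qquad c=5\cdot10^{-7}.
\end{equation}

Thus there is an absolute constant $N_0$ such that, for each $N\geq N_0$, the bound (\ref{final}) holds for all $d\leq N$ with probability at least $1-N^{-2}$. The failure probabilities for $N\geq\max(N_0,\lceil\delta^{-1}\rceil+1)$ sum to at most $\delta$. For smaller $N$, and for $d>N$, the inequality of Theorem \ref{main} follows from $D_N^*\leq1$ when $C$ is large enough. \qed

\end{document}
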